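# How Long a List? Identifying the Mixed Multinomial Logit Model with a Known Prior and Many Items

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A recommender that models its users by a mixture of $K$ multinomial logits (MMNL) sees only a short ranking from each user. Ammar, Oh, Shah and Voloch [1] showed that this can be too little even when the mixing distribution, or prior, is known: two limiting mixtures with the same prior can agree on all rankings of $2\log_2K+1$ items. We determine how far this length can be pushed. To each prior $\alpha$ we attach a combinatorial number $d(\alpha)$ between $K$ and $2K-1$. On any $n>d(\alpha)$ items, we construct distinct mixtures with prior $\alpha$ that agree on all rankings of $d(\alpha)$ items, and others that agree on top-$(d(\alpha)-1)$ lists. We then prove that one more item always suffices, provided the MNL weights are positive and $n\ge 6K+C$, where $C$ is a very large absolute constant. Under these conditions, uniform mixtures are identified by top-$l$ lists exactly when $l\ge K$, and by rankings of $l$ items exactly when $l\ge K+1$. For any prior with a unique smallest entry, however close to uniform, the two thresholds jump to $2K-1$ and $2K$. For the uniform prior, this raises the logarithmic lower bound (cf. [1, 7]) to a linear one and gives a matching upper bound for every $K$ (cf. [2] for $K=2$).

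## Model and Problem Statement

This section defines the model and the two kinds of samples, and places the question among earlier results.

**The MNL Model:** a vector $w$ of positive weights on the items $[n]$ defines a random permutation. Items are drawn one at a time, each with probability proportional to its weight among those remaining. Proportional vectors define the same model. We use the standard fact that the order induced on a subset follows the MNL model with the restricted weights.

**The MMNL Model:** fix $K\ge2$ and a prior $\alpha=(\alpha_1,\dots,\alpha_K)$ with positive entries summing to one. A user draws component $k$ with probability $\alpha_k$, and then draws a permutation from the MNL model $w^k$. Components may coincide. Two models are *the same* if their mixing measures $\sum_k\alpha_k\delta_{w^k}$ are equal, with weight vectors taken up to scale.

**Samples of Length $l$:** a *top-$l$ list* consists of the first $l$ items of the permutation. An *$l$-way ranking* is the order induced on a specified set of $l$ items. The first is the sampling procedure of [1]. The second is the sense in which the lower bound of [1] is usually read (cf. [9]). We treat both. Two models *agree* on $l$-way rankings if the distributions are equal for every set of $l$ items.

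**Problem Statement:** given $\alpha$, find the least $l$ such that any two models with prior $\alpha$ that agree on samples of length $l$ are the same.

Theorem 1 of [1] shows that length $2\log_2K+1$ fails for limiting models when $K$ is a power of two and $n=2K$. Mao and Wu [7] proved that this is sharp for deterministic components, where the $l$-way threshold is $2\lfloor\log_2K\rfloor+2$.

When the prior is free, Zhao, Piech and Xia [8] and Zhao and Xia [9] showed that $(2K-1)$-way rankings and top-$(2K-2)$ lists fail, and that these bounds are sharp for $K=2$. Their construction chooses the components first and then solves for the two priors, so it does not address a prescribed prior. The distinction matters. Chierichetti, Kumar and Tomkins [2] showed that choices among two and three items identify uniform mixtures of two MNL models, but not all non-uniform ones. The moment problem on the line behaves similarly: $K$ moments determine $K$ atoms of equal mass, but need not do so for fixed unequal masses (cf. [5]). For uniform MMNL models with general $K$, we know of no earlier lower bound beyond the logarithmic one.

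## Main Results

We give a lower bound and a matching sufficient condition. Both depend on the prior through a single number.

**Definition 1.** *(Alternation Number)* Let $\lambda$ be a finitely supported signed measure on $\mathbb R$ of total mass zero, and let $F(t)=\lambda((-\infty,t])$. Write $\operatorname{alt}(\lambda)$ for the largest $m$ such that $F(t_1),\dots,F(t_m)$ are nonzero and alternate in sign for some $t_1<\dots<t_m$.

An *$\alpha$-difference*, on any space, is a measure of the form $\sum_k\alpha_k(\delta_{x^k}-\delta_{y^k})$. Let $d(\alpha)$ be the maximum of $\operatorname{alt}(\lambda)$ over all $\alpha$-differences $\lambda$ on $\mathbb R$.

Equivalently, $d(\alpha)$ is the length of the longest sign-alternating subsequence of partial sums, over all orderings of the $2K$ numbers $\pm\alpha_1,\dots,\pm\alpha_K$.

**Proposition 1.** *If the smallest entry of $\alpha$ occurs $\rho$ times, then $2K-\rho\le d(\alpha)\le 2K-1$. The first inequality is an equality if all entries are integer multiples of the smallest.*

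Thus $d(\alpha)=K$ exactly when $\alpha$ is uniform, and every integer from $K$ to $2K-1$ occurs.

**A Lower Bound:** the following examples use finite positive weights. They lie in the one-parameter family introduced in [8], but have a prescribed prior.

**Theorem 1.** *Let $\alpha$ be any prior, $d=d(\alpha)$ and $n>d$. There are two MMNL models with prior $\alpha$ that agree on top-$(d-1)$ lists. There are also two that agree on $d$-way rankings. In each pair, the $2K$ components are all distinct and have the form $(z,1,\dots,1)$.*

**Sufficient Conditions:** with enough items, no choice of positive weight vectors does better.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\alpha$ be any prior, let $d=d(\alpha)$, and suppose that*
$$n\ \ge\ \min\{\,6K+C,\ (2K)^{2K+1}\,\}.$$
*If two MMNL models with positive weights and prior $\alpha$ agree on top-$d$ lists, or agree on $(d+1)$-way rankings, then they are the same.*

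No separation or genericity is assumed. Shorter samples are marginals of longer ones, so for these $n$ the least identifying lengths are as follows.

| Known prior | Top-$l$ lists | $l$-way rankings |
|---|---|---|
| uniform | $K$ | $K+1$ |
| unique smallest entry | $2K-1$ | $2K$ |
| arbitrary $\alpha$ | $d(\alpha)$ | $d(\alpha)+1$ |

Theorem 1 covers the case $n=2K$ of [1], but Theorem 2 does not. Our constant $C$ is enormous, and we leave the exact threshold open for $n$ below the stated bound. Theorem 2 concerns identifiability and gives no sample size or running time. It also needs positive weights: for $K=2$ and $K=4$, the limiting examples of [1, 7] agree on $(K+1)$-way rankings.

## Proofs

Throughout, $d=d(\alpha)$. We often use the fact that the image of an $\alpha$-difference under any map is an $\alpha$-difference.

**Alternations:** we begin with the one-dimensional facts.

*Proof of Proposition 1.* At most $2K-1$ partial sums are nonzero, which gives the upper bound.

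Let $\gamma$ be the smallest entry. Start with $+\gamma$, continue with $-\alpha_k,+\alpha_k$ for each of the $K-\rho$ larger entries, and then take $-\gamma$. This gives $2(K-\rho)+1$ alternating partial sums and returns to zero. Each of the remaining $\rho-1$ pairs, suitably ordered, adds one more. Hence $d\ge 2K-\rho$.

Now suppose all entries are multiples of $\gamma$. Each maximal run of partial sums of one strict sign is entered by one step and left by another. A step $\pm\gamma$ cannot both leave a run and enter the next. Counting entries and exits gives $2d\le 2\rho+4(K-\rho)$. ∎

Call $g_1,\dots,g_p$ a *Möbius family* on an open interval if they are nonconstant ratios of affine functions, whose denominators are positive on the interval and pairwise non-proportional. The next lemma is the classical sign-change argument for Chebyshev systems (cf. [6]).

**Lemma 1.** *Let $g_1,\dots,g_p$ be a Möbius family.*

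*(a) A nontrivial combination of $g_1',\dots,g_p'$ has at most $p-1$ zeros in the interval, counted with multiplicity.*

*(b) If a nonzero finitely supported measure $\lambda$ on the interval annihilates $1,g_1,\dots,g_p$, then $\operatorname{alt}(\lambda)\ge p+1$. In particular, $\lambda$ has at least $p+2$ atoms.*

*Proof.* (a) If $L_j$ is the denominator of $g_j$, then $g_j'$ is a nonzero multiple of $L_j^{-2}$. We prove the bound for $\sum_j\gamma_jL_j^{-e}$ and all integers $e\ge1$, by induction on $p$. A single nonzero term has no zeros. Otherwise, multiply by $L_1^e$ and differentiate. The result is $L_1^{e-1}\sum_{j\ge2}\tilde\gamma_jL_j^{-e-1}$, where each $\tilde\gamma_j$ is a nonzero constant times $\gamma_j$. Rolle's theorem completes the induction.

(b) Suppose $m=\operatorname{alt}(\lambda)\le p$. Cut the interval at $m-1$ points so that $F$ is alternately nonnegative and nonpositive on the pieces. Some nontrivial combination $g$ of $g_1,\dots,g_m$ has $g'=0$ at these points. By (a), these zeros are simple and there are no others. Hence $Fg'$ has constant sign, and $\int g\,d\lambda=-\int Fg'\neq0$, a contradiction. ∎

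**The Construction:** we use the Hobby–Rice theorem [4]. For integrable functions $\varphi_1,\dots,\varphi_{d-1}$ on $[1,2]$, it provides $1=z_0\le\dots\le z_d=2$ such that $\sum_{j=1}^d(-1)^j\int_{z_{j-1}}^{z_j}\varphi_i=0$ for all $i$.

*Proof of Theorem 1.* Take weights $(z,1,\dots,1)$. By partial fractions, every top-$(d-1)$ probability is a linear combination of $1$ and the functions $g_i(z)=1/(z+n-i)$ for $1\le i<d$. The same holds for $d$-way probabilities with $g_i(z)=1/(z+i)$. Both are Möbius families on $(0,\infty)$. It suffices to find an $\alpha$-difference with $2K$ distinct positive atoms that annihilates $g_1,\dots,g_{d-1}$.

Choose an ordering of the numbers $\pm\alpha_k$ with $d$ alternating partial sums $F_1,\dots,F_d$. These cut the ordering into $d+1$ consecutive groups. Place the groups at points $1=z_0\le z_1\le\dots\le z_d=2$. The resulting $\alpha$-difference annihilates the $g_i$ exactly when
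$$\sum_{j=1}^dF_j\,\big(g_i(z_j)-g_i(z_{j-1})\big)=0\qquad(1\le i<d).\tag{1}$$

For $\tau\in[0,1]$, consider (1) with $F_j$ replaced by $F_j^\tau=(1-\tau)\operatorname{sign}(F_j)+\tau F_j$. At $\tau=0$ there is a solution, by Hobby–Rice. The set of $\tau$ admitting a solution is closed, by compactness.

Every solution has $z_0<\dots<z_d$. Otherwise, the nonzero measure whose distribution function is $F_j^\tau$ on $[z_{j-1},z_j)$, and zero elsewhere, would have alternation number at most $d-1$. This contradicts Lemma 1(b).

The Jacobian in $z_1,\dots,z_{d-1}$ has entries $(F_j^\tau-F_{j+1}^\tau)g_i'(z_j)$, so it is nonsingular by Lemma 1(a). By the implicit function theorem, the set of solvable $\tau$ is also open in $[0,1]$. It therefore contains $\tau=1$.

Finally, move the $m$-th of the $2K$ masses to distance $m\eta$ to the right of its group's position. For small $\eta>0$, the same nonsingular Jacobian lets us adjust $z_1,\dots,z_{d-1}$ to restore the equations. The $2K$ positions are then distinct. ∎

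**Tests:** the rest of the paper proves Theorem 2. We first show that it suffices to find $d+1$ items on which all components have proportional weights. We then find such items, either by cloning or by a counting argument.

One parametrization handles both kinds of samples. Let $I=[n-1]$, and describe a component by $x\in\mathbb R_{>0}^I$:

- For top lists, put $\varepsilon=-1$ and $x_i=w_i/\sum_jw_j$.
- For $l$-way rankings, put $\varepsilon=+1$ and $x_i=w_i/w_n$.

Write $D_S(x)=1+\varepsilon\sum_{i\in S}x_i$ and $\Omega_J=\{x\in\mathbb R_{>0}^J:D_J(x)>0\}$. For $i\notin S$, define
$$h_{i|S}=\begin{cases}x_i/D_S,&\varepsilon=-1,\\ x_i/D_{S\cup\{i\}},&\varepsilon=+1.\end{cases}$$
This is the probability that $i$ comes first in $[n]\setminus S$, or in $S\cup\{i,n\}$, respectively.

A *test of length $t$* along distinct items $i_1,\dots,i_t$ is a function
$$\prod_{j=1}^t\big(\beta_j+\gamma_j\,h_{i_j|\{i_1,\dots,i_{j-1}\}}\big),\qquad\beta_j,\gamma_j\in\mathbb R.$$
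Let $V_S$ be the span of the tests along all orderings of $S$. A finitely supported signed measure on $\Omega_J$ is *$t$-null* if it annihilates all tests of length at most $t$, including the constants.

*The difference $\mu$ of the two mixing measures in Theorem 2 is a $d$-null $\alpha$-difference on $\Omega_I$.* To see this, note that the events whose probabilities appear in a test concern a nested chain of sets. Given that $i$ comes first in a set, the order of the remaining items has its unconditional law. So these events are independent under each component. They are determined by the top-$t$ list when $\varepsilon=-1$, and by the ranking of $\{i_1,\dots,i_t,n\}$ when $\varepsilon=+1$. Every test is therefore the expectation of a function of one sample.

We must show that $\mu=0$. Write $\mu|_B$ for the marginal on the coordinates in $B$. Call two points *parallel on $B$* if their restrictions to $B$ are proportional. A *ray* is the set of positive multiples of a vector. We need three facts.

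**(T1)** Marginals of $t$-null measures are $t$-null. For $S\subsetneq J$, define $\pi_S:\Omega_J\to\Omega_{J\setminus S}$ by $\pi_S(x)=(x_i/D_S(x))_{i\notin S}$. Then $h_{i|S'}\circ\pi_S=h_{i|S\cup S'}$. So for disjoint $S$ and $S'$,
$$f\in V_S,\ g\in V_{S'}\ \Longrightarrow\ f\cdot(g\circ\pi_S)\in V_{S\cup S'}.$$
Consequently, if $\nu$ is $t$-null, $f\in V_S$ and $|S|\le t$, then the image of $f\nu$ under $\pi_S$ is $(t-|S|)$-null. The map $\pi_S$ is injective on each ray, since $D_S(\kappa x)=\kappa D_S(x)$ forces $\kappa=1$.

**(T2)** For a positive vector $b$ and items $i\ne j$, there is a *pair test* in $V_{\{i,j\}}$ that vanishes exactly at the points parallel to $b$ on $\{i,j\}$. Take $b_jx_i-b_ix_j$ if $\varepsilon=-1$, and divide this by $D_{\{i,j\}}$ if $\varepsilon=+1$.

**(T3)** On a ray $x=zb$, the $t$ functions $h_{i_j|\{i_1,\dots,i_{j-1}\}}$ form a Möbius family in $z$. Indeed, their denominators are $1+\varepsilon\sigma z$ for distinct partial sums $\sigma$ of $b_{i_1},b_{i_2},\dots$.

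If $t\ge2$ and the coordinates of $b$ are not all equal, then tests of length at most $t$ contain a Möbius family of size $t+1$. To get it, order the items so that $b_{i_1}>b_{i_2}$. Exchanging these two items supplies the new value $\sigma=b_{i_2}$.

**From One Ray to All Items:** the next lemma adapts the familiar device of eliminating one component per coordinate, used for mixtures of product distributions (cf. [3]). Here we must also keep components from merging.

**Lemma 2.** *Let $X\subset\Omega_J$ have $q$ points, with $|J|\ge q+1$, and let $u\in X$. Some test of length at most $q-1$ is nonzero at $u$ and zero on the rest of $X$. Hence, if $|J|\ge t+2$, a nonzero $t$-null measure on $\Omega_J$ has at least $t+2$ atoms.*

*Proof.* Use induction on $q$. The case $q=1$ is trivial, so let $q\ge2$ and $|J|\ge3$.

Say that $v\ne u$ *collides at $i$* if $\pi_{\{i\}}(v)=\pi_{\{i\}}(u)$. In that case $v_j=\kappa u_j$ for all $j\neq i$, where $\kappa=(1+\varepsilon v_i)/(1+\varepsilon u_i)$. Since $v\ne u$, we have $\kappa\ne1$, and hence $v_i\ne\kappa u_i$. Thus $v$ collides at no other item, and differs from $u$ at every other item.

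It follows that there is an item $i$ at which no point collides and some $v\in X$ has $v_i\ne u_i$. If some collision occurs, take any item free of collisions. Otherwise, take any item at which some point differs from $u$.

The factor $h_{i|\emptyset}-h_{i|\emptyset}(v)$ vanishes at $v$ but not at $u$. Apply the induction hypothesis to $\pi_{\{i\}}(X\setminus\{v\})$, and combine the two tests by (T1). ∎

The following lemma is where the prior enters the upper bound.

**Lemma 3.** *Let $\nu$ be a $d$-null $\alpha$-difference on $\Omega_J$. If $\nu|_B$ is zero or supported on one ray, for some $B\subseteq J$ with $|B|\ge d+1$, then $\nu=0$.*

*Proof.* Along the ray, $\nu|_B$ is an $\alpha$-difference on $\mathbb R$, so its alternation number is at most $d$. By (T3) and Lemma 1(b), $\nu|_B=0$.

Enlarge $B$ to a maximal set with $\nu|_B=0$, and suppose some $i\in J$ lies outside it. Then
$$\nu|_{B\cup\{i\}}=\sum_{m=1}^q\delta_{u^m}\otimes\lambda_m,$$
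where $q\ge1$, the points $u^m\in\Omega_B$ are distinct, and each $\lambda_m$ is a nonzero measure of mass zero in the coordinate $x_i$.

Map this measure to $\mathbb R$ as follows. Map the first fiber by $x_i$. For each later fiber, send its positive atoms to one point and its negative atoms to another, both to the right of all earlier points. Order these two points so as to add one alternation. The image is an $\alpha$-difference, so
$$\operatorname{alt}(\lambda_1)+q-1\le d.\tag{2}$$

In particular $q\le d$. Lemma 2 gives a test $f$ on a set $S\subset B$, with $|S|\le q-1$, that isolates $u^1$. Multiply by $f$ and apply $\pi_S$. We obtain a $t$-null measure, where $t=d-q+1$. All its coordinates are constant except $z=x_i/D_S(u^1)$, and in that coordinate it is a nonzero multiple of a rescaled copy of $\lambda_1$.

Take $t$ distinct remaining items, starting with $i$. Their functions $h$ form a Möbius family in $z$. For $\varepsilon=+1$, the denominators are $1+z+\sigma$ with distinct constants $\sigma$. For $\varepsilon=-1$, they are $1$ and $1-z-\sigma$ with distinct constants $\sigma$. Lemma 1(b) gives $\operatorname{alt}(\lambda_1)\ge d-q+2$, contradicting (2). ∎

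**Cloning Items:** when there are many items, a polynomial identity that holds for distinct items also holds with most items repeated.

**Lemma 4.** *Let $y_i\in\mathbb R^m$ for $i\in J$, and let $s,e\ge1$. There is $E\subseteq J$ with $|E|\le s(e+1)^m$ such that the following holds. Let $\Psi$ be a polynomial in $s$ vector arguments, of degree at most $e$ in each scalar variable. If $\Psi(y_{i_1},\dots,y_{i_s})=0$ whenever the indices are distinct, then this also holds for all $i_1,\dots,i_s\in J\setminus E$, with repetitions allowed.*

*Proof.* Let $v_i\in\mathbb R^{(e+1)^m}$ list the monomials in $y_i$ of degree at most $e$ in each variable. For $t=1,\dots,s$, let $E_t$ index a basis chosen from the vectors not yet used, and put $E=\bigcup_tE_t$. Every $v_i$ with $i\notin E$ lies in the span of each of these bases.

The polynomial $\Psi$ is multilinear in the monomial vectors. Expand its $t$-th argument in the basis $E_t$. Every resulting term has distinct indices, and so vanishes. ∎

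*Proof of Theorem 2 for $n\ge(2K)^{2K+1}$.* Let $y_i$ list the $i$-th coordinates of the at most $2K$ atoms of $\mu$. Being $d$-null means that
$$\sum_x\mu(x)\prod_{j\in P}h_{i_j|\{i_1,\dots,i_{j-1}\}}(x)=0$$
for all $P\subseteq[d]$ and all distinct $i_1,\dots,i_d$. Multiply by all $d$ denominators at all atoms. This gives polynomial identities in $y_{i_1},\dots,y_{i_d}$, of degree at most $d$ in each scalar variable.

Discard the set $E$ of Lemma 4, which has at most $d(d+1)^{2K}$ items. If $\varepsilon=-1$, also discard the items with $x_i\ge1/(4K)$ at some atom. There are fewer than $8K^2$ of these. Since $d\le2K-1$ and $8K^2+2K+1\le(2K)^{2K}$, a set $B$ of $d+1$ items remains.

Form $\tilde\mu$ from $\mu|_B$ by adding $d$ new coordinates, each a copy of one fixed coordinate in $B$. There are $2d+1<4K$ coordinates, so all denominators remain positive. By Lemma 4, $\tilde\mu$ is a $d$-null $\alpha$-difference. Its marginal on the $d+1$ equal coordinates lies on a ray, so Lemma 3 gives $\tilde\mu=0$. Thus $\mu|_B=0$, and Lemma 3 applied again gives $\mu=0$. ∎

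**Eliminating Seven Atoms per Item:** to make the bound on $n$ linear, we clone items with respect to only a constant number of atoms at a time. The aim is to beat the rate of one atom per item in Lemma 2.

Fix $a=3000$. For $p\in[a]^2$, put $L_p(\xi,\eta)=1+\varepsilon(p_1\xi+p_2\eta)$.

**Lemma 5.** *Let $Y\subset\mathbb R_{>0}^2$ be a finite set of more than $a^4+a^2$ points with distinct ratios $\eta/\xi$, at which no $L_p$ vanishes. Then the matrix $[1/L_p(y)]_{y\in Y,\,p\in[a]^2}$ has rank at least $20(a-760)=44800$.*

*Proof.* We first pass from $Y$ to a curve. Let $N\subseteq\mathbb C^{a^2}$ be the kernel of the matrix. We may assume $N\neq0$. For nonzero $\gamma\in N$, the polynomial $\sum_p\gamma_p\prod_{q\ne p}L_q$ is nonzero, has degree below $a^2$, and vanishes on $Y$. Let $H$ be the greatest common divisor of these polynomials.

By Bézout's theorem, at most $a^4$ of their common zeros lie off $H=0$. So more than $a^2$ points of $Y$ lie on $H=0$, and some irreducible component $Z$ contains two of them. The curve $Z$ is neither a line through the origin nor a line $L_p=0$. Every relation in $N$ holds identically on $Z$. It therefore suffices to find $20(a-760)$ functions $1/L_p$ that are linearly independent on $Z$.

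Let $e=\deg Z$. Homogenize the linear forms, and let $P$ range over the normalization of the projective closure of $Z$. For a linear form $L$ not vanishing identically on $Z$, let $v_P(L)\ge0$ be its order at $P$. By Bézout's theorem, $\sum_Pv_P(L)=e$. Put
$$Q(p,P)=\{q\in[a]^2:\ v_P(L_q)\ge v_P(L_p)\}.$$
Call $p$ *good* if $|Q(p,P)|\le a/20$ for some $P$, and *bad* otherwise.

We now bound the number of bad points. For each $P$, the grid points $q$ with $L_q(P)=0$ are collinear, so there are at most $a$ of them. Suppose $p$ is bad and $v_P(L_p)>0$. Then $Q(p,P)$ consists of more than $a/20$ collinear grid points. Their primitive direction $\delta$ satisfies $\|\delta\|_\infty\le19$. Up to sign, there are at most $760$ such directions.

For $q\in Q(p,P)\setminus\{p\}$, the form $L_q-L_p$ is a nonzero multiple of $M_\delta=\delta_1\xi+\delta_2\eta$. Hence $v_P(L_p)\le v_P(M_\delta)$. No $M_\delta$ vanishes identically on $Z$. Summing over $P$ and over these directions gives
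$$e\cdot\#\{\text{bad }p\}=\sum_P\sum_{p\text{ bad}}v_P(L_p)\le a\sum_\delta\sum_Pv_P(M_\delta)\le760\,ae.$$
So at least $a^2-760a$ points are good.

Repeatedly select a remaining good point $p$, with a witness $P$, and discard $Q(p,P)$. This selects at least $20(a-760)$ points. At its witness, each selected function $1/L_p$ has strictly smaller order than every function selected later. The selected functions are therefore linearly independent. ∎

**Lemma 6.** *There are absolute constants $r$ and $c$ such that every finite list of at least $r$ points of $\Omega_J$, with repetitions allowed, satisfies one of the following.*

*(i) For some nonempty $S\subseteq J$, some $f\in V_S$ vanishes at $7|S|$ or more entries of the list, but not at all of them.*

*(ii) After removing at most $c$ items from $J$, all entries are parallel.*

*Proof.* Suppose (i) fails. By (T2), each ratio $x_j/x_i$ is either constant on the list or takes each value at most $13$ times. Put $r=14(a^4+a^2)$ and $s=2a+1$, and fix a sublist $Y$ of $r$ entries.

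Take a set $S$ of $s$ distinct items $i_0,i_1,\dots,i_a,j_1,\dots,j_a$. For $p\in[a]^2$, let $S_p=\{i_1,\dots,i_{p_1},j_1,\dots,j_{p_2}\}$. Define $\phi_p=x_{i_0}/D_{S_p}$ if $\varepsilon=-1$, and $\phi_p=x_{i_1}/D_{S_p}$ if $\varepsilon=+1$. Each $\phi_p$ is one of the functions $h$, and lies in $V_S$.

The matrix $[\phi_p(x)]_{x\in Y,\,p}$ has rank at most $7s=42007$. Otherwise it would have $7s+1$ independent rows, and some combination of the $\phi_p$ would vanish at exactly $7s$ of those entries, giving (i).

Multiply row $x$ by $\prod_pD_{S_p}(x)$. The minors of order $7s+1$ become polynomials of degree at most $a^2$ in each scalar variable. They vanish for all choices of distinct items. Discard the set $E$ given by Lemma 4. If $\varepsilon=-1$, also discard the items with $x_i\ge1/(2a)$ for some $x\in Y$. In total, at most $c=s(a^2+1)^r+2ar$ items are discarded.

For two remaining items $i,j$, substitute $i_0=\dots=i_a=i$ and $j_1=\dots=j_a=j$. All denominators are positive, so Lemma 4 shows that $[1/L_p(x_i,x_j)]_{x\in Y,\,p}$ has rank at most $42007$. If $x_j/x_i$ were not constant on the list, it would take at least $r/13>a^4+a^2$ values on $Y$. This contradicts Lemma 5, so (ii) holds. ∎

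**Linearly Many Items:** we prove Theorem 2 for $n\ge6K$ and $K\ge K_0$, where $K_0$ is large in terms of $r$ and $c$. Taking $C=(2K_0)^{2K_0+1}$ then covers smaller $K$ by the case already proved.

Suppose $\mu\neq0$, and let $X$ be its support. Recall that $|X|\le2K$ and $K\le d\le2K-1$.

*Step 1: reserve items that keep the atoms apart.* There is $A\subset I$ with $|A|\le2K$ such that atoms parallel on $A$ are parallel on $I$. To build it, start with one item and keep adding an item that splits a parallel class.

For $S$ disjoint from $A$, the map $\pi_S$ is injective on $X$. Indeed, two atoms with the same image are parallel on $A$, so they lie on one ray, where $\pi_S$ is injective.

*Step 2: find a large parallel set.* Write $X_f=\{x\in X:f(x)\ne0\}$.

*Claim.* Let $f_0\in V_{S_0}$, where $S_0\subseteq I\setminus A$, $|S_0|\le4$ and $X_{f_0}\neq\emptyset$. Then more than $2K/3$ atoms of $X_{f_0}$ are parallel on $I\setminus(A\cup T)$, for some $T$ with $|T|\le2K/7+4+c$.

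To prove this, consider the pairs $(S,f)$ with $S\subseteq I\setminus A$ and $f\in V_S$ that satisfy
$$\emptyset\ne X_f\subseteq X_{f_0},\qquad 7(|S|-4)\le|X|-|X_f|.$$
The pair $(S_0,f_0)$ qualifies. Choose a pair minimizing $|X_f|$, and note that $|S|\le4+2K/7$.

The image of $f\mu$ under $\pi_S$ is $(d-|S|)$-null. By Step 1 it has exactly $|X_f|$ atoms. Lemma 2 gives
$$|X_f|\ge d-|S|+2\ge5K/7-2>\max\{2K/3,\,r\}.$$

Apply Lemma 6 to the points $\pi_S(x)$ for $x\in X_f$, restricted to $I\setminus(A\cup S)$. If (i) held with $g\in V_{S'}$, then the pair $(S\cup S',\,f\cdot(g\circ\pi_S))$ would contradict minimality. So (ii) holds. Since $\pi_S$ preserves coordinate ratios, the claim follows, with $T$ consisting of $S$ and the removed items.

*Step 3: cover the atoms by two rays.* The claim with $f_0=1$ gives a set of atoms $X_1$ and a set of items $T_1$. Fix $b\in X_1$.

By Lemma 3, some atom is not parallel to $b$ on $I\setminus(A\cup T_1)$. So some pair test on those items vanishes on $X_1$ but not on all of $X$. Applying the claim to this test gives $X_2$ and $T_2$, with $X_2$ disjoint from $X_1$. Fix $b'\in X_2$, and let $B_0=I\setminus(A\cup T_1\cup T_2)$.

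Fewer than $2K/3$ atoms lie outside $X_1\cup X_2$. Suppose one of them, $u$, is not parallel to $b$ on some pair $\{i,j\}\subset B_0$. Then $u$ is parallel to $b'$ on $B_0\setminus\{i,j\}$. If it were not, two pair tests on disjoint pairs would combine, by (T1), into a function that vanishes on $X_1\cup X_2$ but not at $u$. The claim would then give a third disjoint set of more than $2K/3$ atoms, which is impossible.

Remove from $B_0$ one such pair for each such $u$, and call the result $B$. On $B$, every atom is parallel to $b$ or to $b'$. Moreover,
$$|B|\ge(6K-1)-2K-2\Big(\frac{2K}7+4+c\Big)-\frac{4K}3=\frac{44K}{21}-9-2c\ge d+3.$$

*Step 4: rule out two rays.* By Lemma 3, both rays carry atoms of $\mu|_B$. Also by Lemma 3, $b$ and $b'$ remain non-parallel after any two items are removed from $B$.

Choose a pair $\{i,j\}\subset B$ on which $b$ and $b'$ are not parallel. For either ray, multiply $\mu|_B$ by the pair test that vanishes on the other ray, and apply $\pi_{\{i,j\}}$. The result is a nonzero $(d-2)$-null measure on a single ray. It has as many atoms as $\mu|_B$ had on the chosen ray. By (T3) and Lemma 1(b), this number is at least $d$.

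Since $b$ and $b'$ are not parallel on $B\setminus\{i,j\}$, at least one of them has unequal coordinates there. By the second part of (T3), its ray carries at least $d+1$ atoms. Thus $\mu|_B$ has at least $2d+1>2K$ atoms, a contradiction. This proves Theorem 2. ∎
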